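# Lossless and Lossy Prompt Tuning for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph prompt tuning adapts a frozen graph neural network by editing its input. Its simplest form, Graph Prompt Feature (GPF), adds one vector to all node features. Existing theory studies which representations a prompt can produce. We study what freezing loses: can fine-tuning distinguish two graphs that no prompt distinguishes? For nonlinear GIN-type models, the answer depends on the activation. With sigmoid, tanh, SiLU, Mish or GELU, nothing is lost. For every frozen model that passes an explicit non-degeneracy test, tuning one scalar of the prompt distinguishes whatever any model of the same depth and aggregation can, on graphs of any size with real features. With ReLU, something is always lost. Under mild size conditions, every frozen GIN confuses two forests under all prompts, although fine-tuning separates them. At the widths used in practice, this also holds for GPF-plus with any number of basis vectors.

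## 1 Introduction

Pre-trained graph neural networks (GNNs) are usually adapted by fine-tuning. Fang et al. [6] proposed to freeze the model $f$ and learn a vector $p$ that is added to every node feature. This method, GPF, and its attention-based variant, GPF-plus, compete with fine-tuning while training very few parameters. For linear GNNs, their paper proves that a prompt can imitate any edit of a given graph. It also proves that some labels are fitted better by prompting than by fine-tuning.

However, neither theorem says whether prompting can fall behind. Suppose that two graphs receive the same representation under every prompt. Then no head, ensemble of prompts or amount of training will give them different labels. In a linear GNN this happens easily, because all prompts together reveal just one extra number about the graph, a weighted count of its walks. For nonlinear models we ask: *can fine-tuning see a difference between two graphs that is invisible under every prompt?*

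In this paper, we answer the question by treating the prompt as the input. The map $p\mapsto f(\mathbf A,\mathbf X+p)$ is an ordinary neural network, wired by the graph and biased by its features. The question is whether this network remembers the graph. Our contributions are as follows:

- For five standard smooth activations, we prove that one prompt scalar recovers all information available to the architecture. The weights need not be random or generic, and the width need not grow with the graph.
- We deduce that on any $n$ graphs, a linear head on $n$ prompted passes reproduces every fine-tuned model's representations exactly.
- For ReLU we prove the opposite, for every choice of frozen weights. For the five-block, 300-dimensional shape used in [6], the obstruction appears on unlabeled forests and also defeats GPF-plus.

## 2 Related work

**Theory of Graph Prompts.** Sun et al. [11] and Wang et al. [13] extend the analysis of [6] to subgraph prompts, nonlinear layers and batches. They study how closely a prompt can reach a prescribed representation. To our knowledge, the graphs that prompts can distinguish have not been characterized.

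**Distinguishing Power of GNNs.** Message passing is bounded by the Weisfeiler–Leman (WL) test, and suitable weights attain the bound [10, 14]. The closest positive results use analytic activations. Amir et al. [1] attain the bound at width one for almost all weights when the features are countable. Bravo et al. [3] need only one weight parameter, shared by all layers. Both results choose the weights, and neither certifies a given pre-trained model.

On the negative side, a given piecewise-linear network confuses some multisets [1] and some shallow trees [8]. We reuse the idea of cancellation inside one piece. Our pair must in addition survive a continuum of prompts and remain separable within the same architecture. For this we use a parity construction in the spirit of [4].

**Identifiability of Neural Networks.** Fefferman [7] and Vlačić and Bölcskei [12] recover deep tanh networks from their input-output maps, and Zhang [16] treats generic analytic activations. For tanh and sigmoid, our auxiliary Proposition 1 is essentially contained in [12]. We prove it for all five activations using classical differential algebra [2, 9].

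## 3 Methodology

We fix the model in Section 3.1, describe the information available to it in Section 3.2, and state our results in Section 3.3. All proofs are in the appendix.

### 3.1 Preliminaries

A graph $\mathcal G\colon(\mathbf A,\mathbf X)$ is finite, simple and undirected, with features $\mathbf X\in\mathbb R^{N\times F}$. For each block $l=1,\dots,L$, a fixed rule turns $\mathbf A$ into a nonnegative *diffusion matrix* $\mathbf S_l$ with positive row sums. Examples are $\mathbf A+(1+\epsilon)\mathbf I$ (GIN), its degree-normalized versions, and $\mathbf I$.

A *message-passing model* computes

$$\mathbf H_0=\mathbf X,\qquad \mathbf H_l=\psi_l(\mathbf S_l\mathbf H_{l-1}),$$

and outputs the sum of the rows of $\mathbf H_L$. The $\psi_l$ are arbitrary functions, of any output dimension, applied to each row. The pre-trained model $f$ has the usual two-layer blocks

$$\psi_l(h)=\sigma\big(\sigma(h\mathbf U_l+a_l)\mathbf V_l+b_l\big),\qquad \mathbf U_l\in\mathbb R^{F\times m},\quad \mathbf V_l\in\mathbb R^{m\times F}.$$

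**Tuning Strategies.** Fine-tuning may replace all of $\mathbf U_l,\mathbf V_l,a_l,b_l$. The diffusion rules, including $\epsilon$, belong to the architecture and stay fixed. GPF keeps $f$ and evaluates $f(\mathbf A,\mathbf X+p)$. A *feature prompt* applies one arbitrary map $\mathbb R^F\to\mathbb R^F$ to every row of $\mathbf X$. This includes GPF and the attention form of GPF-plus.

### 3.2 Node Colors

Define the *colors* of a node $v$ by

$$c_1(v)=\big((\mathbf S_1\mathbf 1)_v,\ (\mathbf S_1\mathbf X)_v\big),\qquad c_l(v)=\sum_u(\mathbf S_l)_{vu}\,\delta_{c_{l-1}(u)}\quad(l\ge2),$$

where $\delta_\gamma$ is the unit mass at $\gamma$. The *histogram* of a graph counts its nodes of each color $c_L$.

Under a GPF prompt, the first block at $v$ receives $(\mathbf S_1\mathbf X)_v+(\mathbf S_1\mathbf 1)_v\,p$. By induction, the state of $v$ after block $l$ is a function of $c_l(v)$ and $p$, in every message-passing model. The histogram therefore bounds what fine-tuning and GPF can see together.

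For example, let $\mathbf S_1=\mathbf I$, and let the later blocks be GIN blocks with non-integer $\epsilon>0$. For $l\ge2$, the unique non-integer mass in $c_l(v)$ identifies the node's own previous color. Hence $c_L$ is exactly the WL color after $L-1$ rounds.

### 3.3 Theoretical Analysis

We call $f$ *non-degenerate* if:

1. in each $\mathbf U_l$ and each $\mathbf V_l$, the columns are nonzero and pairwise non-parallel;
2. $\mathbf U_1$ has rank $F$, and $\mathbf V_1$ has no zero entry.

This can be checked directly on a trained model, and it does not involve the biases. For $m\ge F\ge2$ it excludes only a null set. For $m=F=1$ it says that the weights are nonzero.

**Theorem 1.** *(Losslessness of GPF) Let $f$ be non-degenerate, with sigmoid, tanh, SiLU, Mish or exact GELU activation. Every direction $q\in\mathbb R^F$ outside a countable union of hyperplanes has the following property. For every nonzero linear head $\theta\in\mathbb R^F$, every nonempty open interval $I$, and any two graphs, the following are equivalent:*

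1. *$f(\mathbf A,\mathbf X+tq)\cdot\theta=f(\mathbf A',\mathbf X'+tq)\cdot\theta$ for all $t\in I$;*
2. *the graphs have the same histogram;*
3. *$g(\mathbf A,\mathbf X+p)=g(\mathbf A',\mathbf X'+p)$ for every $p$ and every message-passing model $g$ with the same diffusion rules.*

Thus an arbitrarily small prompt, read through a single output, sees everything that fine-tuning sees. This remains true if fine-tuning may also widen the model or change its activation. Varying the prompt is essential. At any fixed prompt, even the edgeless two-node graphs have collisions, since no open subset of $\mathbb R^{2F}$ injects continuously into $\mathbb R^F$.

Write $R_{\mathcal G}(t)=f(\mathbf A,\mathbf X+tq)\cdot\theta$.

**Corollary 1.** *(Prompts Replace Fine-Tuning) In the setting of Theorem 1:*

*(a) For any $n$ graphs, there are $t_1,\dots,t_n\in I$ such that every message-passing model agrees on these graphs with a linear function of $(R_{\mathcal G}(t_1),\dots,R_{\mathcal G}(t_n))$.*

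*(b) Suppose the features come from a countable set. For all but countably many $t$, the single number $R_{\mathcal G}(t)$ determines the histogram, simultaneously for graphs of all sizes.*

*(c) On graphs of bounded size with bounded features, every continuous message-passing model is a uniform limit of polynomials, each in finitely many values $R_{\mathcal G}(t)$ with $t\in I$.*

Next, we show that ReLU behaves in the opposite way, however the model was pre-trained.

**Theorem 2.** *(Unavoidable Loss under ReLU) Let $f$ be a ReLU model with $\mathbf S_l=\mathbf A+(1+\epsilon)\mathbf I$, $\epsilon\ge0$, and arbitrary weights and biases.*

*(a) If $F\ge2$ and $L\ge2$, there are two forests that $f$ maps to the same vector under every GPF prompt.*

*(b) If $L\ge3$ and $(\lfloor m/2\rfloor-1)\lfloor F/2\rfloor\ge LF+2$, there are two forests, with one common feature on all nodes, that $f$ maps to the same vector under every feature prompt.*

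*In both cases, a fine-tuned model of the same architecture distinguishes the two forests without a prompt.*

The condition in (b) holds for $L=5$, $F=300$ and $m=600$. Label the two forests $0$ and $1$. Fine-tuning with an affine head then attains squared loss $0$. Prompting has loss at least $1/2$, with any head and any ensemble of prompts. This reverses the inequality in Theorem 2 of [6], on a dataset that exists for every such pre-trained model.

## 4 Conclusion

With the standard smooth activations, freezing a non-degenerate GNN costs no distinguishing power, and one prompt scalar suffices. With ReLU, freezing has a cost that no pre-training strategy removes. Both statements concern exact arithmetic. We give no lower bound on the separation in Theorem 1, and the forests in Theorem 2 are very large. Quantitative versions remain open.

## A Extra Materials for Section 3

### A.1 Proof for Theorem 1

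We first show that distinct neurons are linearly independent functions of $t$. We then show that distinct colors produce distinct neurons.

We work in the fraction field of the complex-valued analytic functions on $\mathbb R$. Primes denote $d/dt$, and the field of constants is $\mathbb C$. We use two classical results.

- **Ax [2].** If analytic functions $y_1,\dots,y_n$, $n\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.
- **Kolchin–Ostrowski [9].** Let $E\supseteq\mathbb C$ be a subfield closed under differentiation. If elements $u_i$ with $u_i'\in E$ are algebraically dependent over $E$, then a nontrivial $\mathbb C$-linear combination of them lies in $E$. If nonzero elements $v_i$ with $v_i'/v_i\in E$ are algebraically dependent over $E$, then $\prod v_i^{n_i}\in E$ for some integers $n_i$, not all zero.

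**Proposition 1.** *Let $\sigma$ be one of the five activations, and let $Z_1,\dots,Z_D$ be finite nonempty sets of real functions of $t$. Suppose that $Z_1$ consists of affine functions, and that each element of $Z_{k+1}$ is a real linear combination of $1$ and the $\sigma(z)$, $z\in Z_k$. Suppose also that, for each $k$,*

$$z+\tilde z\ \text{ is nonconstant for all } z,\tilde z\in Z_k,\ \text{including } z=\tilde z.\tag{1}$$

*Then for each $k$, the functions $1$ and $\sigma(z)$, $z\in Z_k$, are linearly independent.*

*Proof for sigmoid, tanh, SiLU and Mish.* With $x=e^z$, these activations are

$$1-\frac1{1+x},\qquad 1-\frac2{1+x^2},\qquad z-\frac z{1+x},\qquad z-\frac{2z}{x^2+2x+2}.$$

Each has the form $\alpha(z)+\beta(z)/P(e^z)$ for polynomials $\alpha,\beta,P$ with $\beta\ne0$. The roots of $P$ are $\rho e^{\pm i\varphi}$ for a single $\rho>0$ and a single $\varphi\in(0,\pi]$.

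Modulo constants, the additive group generated by $Z_k$ is finitely generated and torsion-free. Choose elements $Y_k$ of this group that form a basis modulo constants. Put $K_0=\mathbb C(t)$ and $K_k=K_{k-1}(e^y:y\in Y_k)$, so that $Z_k\subset K_{k-1}$. We prove by induction that $1$ and the $\sigma(z)$, $z\in Z_k$, are linearly independent over $K_{k-1}$.

First, $Y_1\cup\dots\cup Y_k$ is $\mathbb Q$-independent modulo constants. Otherwise, take a relation whose highest level is $j$. Necessarily $j\ge2$. Its level-$j$ part is a nonconstant combination of $1$ and $\sigma(Z_{j-1})$ that lies in $K_{j-2}$, contrary to the induction hypothesis.

All these functions $y$ and their exponentials lie in $K_k$, which is generated by $t$ and the exponentials. By Ax's theorem, those generators are algebraically independent. In particular, the tuple $\xi=(e^y)_{y\in Y_k}$ is algebraically independent over $K_{k-1}$.

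For $z\in Z_k$, write $e^z=d_z\xi^{w_z}$ with $d_z>0$ and $w_z$ an integer vector. The pairs $(d_z,w_z)$ are distinct, and (1) gives $w_z+w_{\tilde z}\ne0$. A linear dependence would yield

$$\sum_z\frac{\kappa_z}{P(d_z\xi^{w_z})}\in K_{k-1},\qquad \kappa_z\in K_{k-1}\ \text{not all zero}.\tag{2}$$

Choose an integer vector $\nu$ such that the numbers $n_z=w_z\cdot\nu$ are nonzero, and $|n_z|=|n_{\tilde z}|$ only when $w_z=w_{\tilde z}$. Substitute $\xi_i=\zeta^{\nu_i}$, where $\zeta$ is an indeterminate.

Among the terms with $\kappa_z\ne0$, take one with the largest $|n_z|$. It has a pole at

$$\zeta_0=(\rho/d_z)^{1/n_z}e^{i\varphi/|n_z|}.$$

For a term with smaller $|n_{\tilde z}|$, the argument of $d_{\tilde z}\zeta_0^{n_{\tilde z}}$ is less than $\varphi$ in absolute value. For another term with $n_{\tilde z}=n_z$, its modulus differs from $\rho$. No other term therefore has a pole at $\zeta_0$, which contradicts (2).

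*Proof for GELU.* Here $\sigma(z)=z\Phi(z)$, where $\Phi$ is the Gaussian distribution function. Put

$$K_0=\mathbb C(t),\qquad E_k=K_{k-1}(e^{-z^2/2}:z\in Z_k),\qquad K_k=E_k(\Phi(z):z\in Z_k).$$

These fields are closed under differentiation, and $Z_k\subset K_{k-1}$. We prove by induction that the $\Phi(z)$, $z\in Z_k$, are algebraically independent over $E_k$. The same then holds for the $\sigma(z)$. The argument follows Liouville's proof that $\Phi$ is not elementary.

Let $\mathcal P=\mathbb R[t]$ if $k=1$, and $\mathcal P=\mathbb R[\sigma(Z_{k-1})]$ otherwise. By induction, this is a polynomial ring, and it contains $Z_k$. We claim that for nonconstant $g\in\mathcal P$,

$$e^g\notin K_{k-1},\qquad\text{and}\qquad u'-gg'u=g'\ \text{ has no solution } u\in K_{k-1}.\tag{3}$$

For $k=1$, put $\eta=t$ and $K=\mathbb C$. The first assertion is then clear.

For $k\ge2$, choose a variable $\sigma(z_0)$ that occurs in $g$, say with degree $n\ge1$. Put $\eta=\Phi(z_0)$, and let $K$ be generated over $E_{k-1}$ by the other $\Phi(z)$, $z\in Z_{k-1}$. As a polynomial in $\eta$, $g$ has leading coefficient $z_0^n$ times a nonzero real polynomial in the other $\sigma(z)$. This coefficient is nonconstant, by algebraic independence and because $z_0$ is nonconstant. So $g'$ also has degree $n$ in $\eta$. Differentiation does not increase the degree of a rational function of $\eta$. Hence $g'\ne u'/u$ for every nonzero $u\in K(\eta)$, which proves the first assertion.

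In both cases, $K_{k-1}=K(\eta)$, where $\eta$ is transcendental over $K$ and $\eta'\in K$. Suppose that $u$ solves the equation in (3). The derivative of a monic irreducible polynomial in $K[\eta]$ is nonzero and has smaller degree. So $u'$ has a higher-order pole wherever $u$ has a pole, and the equation forces $u\in K[\eta]$. Also $u\ne0$. But then $gg'u$ has larger degree than both $u'$ and $g'$, a contradiction. This proves (3).

Now choose a basis $y_1,\dots,y_n\in\mathcal P$, modulo constants, of the group generated by the $z^2/2$, $z\in Z_k$. By (3) and Kolchin–Ostrowski, the $\xi_i=e^{y_i}$ are algebraically independent over $K_{k-1}$. We have $E_k=K_{k-1}(\xi)$ and $e^{-z^2/2}=d_z\xi^{w_z}$ with $w_z\ne0$. The $w_z$ are distinct, because (1) makes $(z-\tilde z)(z+\tilde z)$ a nonconstant element of $\mathcal P$ when $z\ne\tilde z$.

For $\tau\in(\mathbb C^*)^n$, the substitution $\xi_i\mapsto\tau_i\xi_i$ defines an automorphism $T_\tau$ of $E_k$. It fixes $K_{k-1}$ and commutes with differentiation.

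Suppose that the $\Phi(z)$ are algebraically dependent over $E_k$. By Kolchin–Ostrowski, a nontrivial $\mathbb C$-combination of the functions $z'e^{-z^2/2}$ is the derivative of an element of $E_k$. The space of such derivatives is invariant under all $T_\tau$, and these functions are eigenvectors with distinct characters $\tau^{w_z}$. Therefore $z'e^{-z^2/2}=r'$ for a single $z$ and some $r\in E_k$.

Each $T_\tau r-\tau^{w_z}r$ has derivative zero, so it is a constant. Pick $\tau_0$ with $\tau_0^{w_z}\ne1$, and put

$$r_1=\frac{T_{\tau_0}r-r}{\tau_0^{w_z}-1}.$$

Then $r_1'=r'$, and $T_\tau r_1=\tau^{w_z}r_1$ for all $\tau$. So $u=r_1e^{z^2/2}$ is fixed by every $T_\tau$ and lies in $K_{k-1}$. It satisfies $u'-zz'u=z'$, which contradicts (3). ∎

We now specify the directions $q$. Let $u_1,\dots,u_m$ be the columns of $\mathbf U_1$. Let $\Sigma$ be the countable set of row sums of $\mathbf S_1$ over all graphs. We require

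$$q\cdot u_j\ne0,\qquad s\,(q\cdot u_j)\ne\pm\tilde s\,(q\cdot u_i)\quad\text{for all } i\ne j\text{ and } s,\tilde s\in\Sigma.\tag{4}$$

Since the columns are nonzero and non-parallel, this excludes countably many hyperplanes.

**Proposition 2.** *Fix finitely many graphs and a direction $q$ satisfying (4). Let $h_{i,\gamma}(t)$ be the $i$-th output coordinate, under the prompt $tq$, of a node with $c_L(v)=\gamma$. Then $1$ and all the $h_{i,\gamma}$ are linearly independent.*

*Proof.* Number the activation layers $k=1,\dots,2L$. Let $z^k_{i,v}(t)$ be the preactivation of neuron $i$ at node $v$, and let $Z_k$ be the set of these functions. We show by induction that (1) holds. We also show that for $k\ge2$, the function $z^k_{i,v}$ determines $i$ and $c_{\lceil k/2\rceil}(v)$. At each step, Proposition 1 for the earlier layers lets us compare coefficients.

*Layer 1.* Write $c_1(v)=(s_v,y_v)$. Then

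$$z^1_{j,v}(t)=s_v(q\cdot u_j)\,t+y_v\cdot u_j+(a_1)_j.$$

By (4) and $s_v>0$, no two slopes sum to zero. Moreover, this function determines $j$, $s_v$ and $y_v\cdot u_j$. In particular, $Z_1$ splits into disjoint groups indexed by $j$.

*Layer 2.* We have

$$z^2_{i,v}=(b_1)_i+\sum_j(\mathbf V_1)_{ji}\,\sigma(z^1_{j,v}).$$

Summing the coefficients within each group recovers the $i$-th column of $\mathbf V_1$, and hence $i$. No two columns sum to zero, so (1) holds. Since $\mathbf V_1$ has no zero entry, we also recover every $z^1_{j,v}$. This gives $s_v$ and $y_v\mathbf U_1$. As $\mathbf U_1$ has rank $F$, it gives $c_1(v)$.

*Layers $k\ge3$.* By induction, the elements of $Z_{k-1}$ are indexed without repetition by pairs $(j,\gamma)$ of a neuron and a color. If $\mathbf W$ is the current weight matrix, then

$$z^k_{i,v}=\text{const}+\sum_{j,\gamma}\mathbf W_{ji}\,\mu_v(\gamma)\,\sigma(z^{k-1}_{j,\gamma}).$$

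Here $\mu_v=c_l(v)$ if $k=2l-1$, and $\mu_v=\delta_{c_l(v)}$ if $k=2l$. In both cases $\mu_v$ is nonzero and nonnegative. The coefficient array is the rank-one tensor $\mathbf W_{\cdot i}\otimes\mu_v$.

Suppose that two such tensors agree up to sign. Their columns of $\mathbf W$ are then parallel, so the neurons coincide. Nonnegativity forces the sign to be positive and the two measures to be equal. This proves both assertions.

Proposition 1 at layer $2L$ completes the proof. ∎

*Proof of Theorem 1.* Section 3.2 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. For $1\Rightarrow2$, put $r_\gamma=\sum_i\theta_ih_{i,\gamma}$. These functions are linearly independent by Proposition 2. Being analytic, they remain independent on $I$. If $N_{\mathcal G}$ denotes the histogram, then

$$R_{\mathcal G}(t)=\sum_\gamma N_{\mathcal G}(\gamma)\,r_\gamma(t).$$

Equal responses on $I$ therefore force equal histograms. ∎

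*Proof of Corollary 1.* (a) Let $\mathbf N$ be the matrix whose rows are the $n$ histograms. By independence, the vectors $r(t)=(r_\gamma(t))_\gamma$, $t\in I$, span their whole space. So the response vectors $\mathbf Nr(t)$ span the column space of $\mathbf N$, and $n$ of them suffice. By Section 3.2, every output coordinate of every message-passing model lies in this column space.

(b) There are countably many pairs of graphs. For each pair with different histograms, the difference of the responses is a nonzero analytic function, which has countably many zeros.

(c) The graphs lie in a finite union of compact feature sets, on which each $\mathcal G\mapsto R_{\mathcal G}(t)$ is continuous. By Theorem 1, the target takes equal values on any two graphs that these functions fail to separate. The Stone–Weierstrass theorem applies on the quotient. ∎

### A.2 Proof for Theorem 2

Put $\lambda=1+\epsilon\ge1$. We hide $T$ bits in a tree so that each prompt reads fewer than $T$ of them, while a fine-tuned model reads them all.

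Let $B(a)$ be a family of rooted trees with features, called *branches*. A *site* is a pair $(\nu^0,\nu^1)$ of finite multisets of indices $a$. Given $T$ sites and $\omega\in\{0,1\}^T$, form a tree $\Gamma_\omega$ as follows. Take a *center* with a fixed feature, and join it to the root of one copy of $B(a)$ for each $a$ in $\nu_1^{\omega_1}\uplus\dots\uplus\nu_T^{\omega_T}$. With $|\omega|=\sum_j\omega_j$, our two forests are

$$\mathcal G_{\rm even}=\bigsqcup_{|\omega|\text{ even}}\Gamma_\omega,\qquad \mathcal G_{\rm odd}=\bigsqcup_{|\omega|\text{ odd}}\Gamma_\omega.$$

A *context* is a vector $\pi=(p,h_1,\dots,h_{L-1})\in\mathbb R^{LF}$. It specifies the prompt and hypothetical states of the center. All states in a branch are determined by $a$ and $\pi$. A site is *quiet* in $\pi$ if its two multisets give the same sum of root states at each stage $l=0,\dots,L$, and the same sum of final states over all branch nodes.

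**Proposition 3.** *Suppose that in every context at most $Q$ sites are not quiet, and that $T>LQ$. Then $f$ agrees on $\mathcal G_{\rm even}$ and $\mathcal G_{\rm odd}$ under every GPF prompt.*

*Proof.* Fix $p$. We compute the output on $\Gamma_\omega$ by reading bits of $\omega$ in $L$ rounds.

At the start of round $l$, we know the true center states through $h_{l-1}$. Complete them to a context with zeros, and read the bits of the sites that are not quiet in it. The branch states at stage $l-1$ do not depend on the added zeros. So the bits read determine the sum of the root states at that stage, and hence $h_l$. In round $L$ the context is the true one, so we also obtain the sum of all final branch states.

The output is thus computed by a decision tree of depth at most $LQ<T$. Each leaf of this decision tree leaves a bit unread, so it contains equally many even and odd $\omega$. Summing over the leaves proves the claim. ∎

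**Proposition 4.** *Let $T\ge\lambda+1$ and $l<L$. Suppose that some weights make the first coordinate after block $l$ the indicator of a set of marked branch roots, with exactly $|\omega|$ marks in each $\Gamma_\omega$. Then fine-tuning distinguishes the two forests.*

*Proof.* In block $l+1$, the center receives $|\omega|$, and every other node receives at most $\lambda$. Apply $x\mapsto\mathrm{ReLU}(x-T+1)$, and let all later layers copy the first coordinate. The output is positive on $\Gamma_{(1,\dots,1)}$ and zero on every other $\Gamma_\omega$. Exactly one of the forests contains this tree. ∎

**Candidate preactivations.** In both constructions, the nodes of a branch fall into a fixed number of kinds, and nodes of one kind share their state. A *pattern* replaces each ReLU, at each kind, by the identity or by zero. Each pattern, kind and neuron gives a *candidate* preactivation $P(a;\pi)$. The number $C$ of candidates does not depend on $T$.

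Suppose that, in some context, every candidate has constant sign on the indices of a site. By induction over the layers, a single pattern is then correct for all those indices.

*Proof of Theorem 2(a).* Let $B(a)$ be one node with feature $a\in\mathbb R^F$, and give the center feature $0$. Each candidate has the form $w\cdot a+b(\pi)$, where $w$ does not depend on $\pi$.

Choose $r\ne0$ such that $w\cdot r\ne0$ for each of the finitely many nonzero $w$. Since $F\ge2$, we can choose $e\ne0$ orthogonal to $r$, and so short that $2|w\cdot e|<|w\cdot r|$ for all these $w$. Take an integer $T>\max(LC,\lambda+1)$, and define

$$\nu_j^0=\{jr,\ jr\},\qquad \nu_j^1=\{jr-e,\ jr+e\},\qquad j=1,\dots,T.$$

In any context, a nonconstant candidate has a zero on at most one of the segments $[jr-e,jr+e]$. On all but $C$ sites, the states are therefore affine in $a$. Those sites are quiet, and Proposition 3 applies.

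For fine-tuning, let the first block compute $\mathrm{ReLU}\big(h\cdot e/(\lambda\|e\|^2)\big)$ from its input $h$. This equals $1$ at the leaves with feature $jr+e$, and $0$ at all other nodes. Proposition 4 applies. ∎

*Proof of Theorem 2(b).* Give all nodes the same nonzero feature. Every feature prompt then acts as a GPF prompt. Put $m_0=\lfloor m/2\rfloor-1$, $F_0=\lfloor F/2\rfloor$ and $r=m_0F_0\ge LF+2$.

For $a\in\mathbb Z_{>0}^r$, the root of $B(a)$ has $a_i$ children of kind $i$, and each child of kind $i$ carries $i$ leaves. This gives $2r+1$ kinds of nodes.

Under a fixed pattern, each block raises the degree in $a$ by at most one. So the candidates and states are polynomials in $a$ of degree at most $L$, and sums over a branch have degree at most $L+1$. Their coefficients are affine in $\pi$. As $\pi$ varies, the $c$-th candidate therefore stays in a space $\mathcal V_c$ of polynomials with $\dim\mathcal V_c\le LF+1$.

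*Step 1: choosing a hyperplane.* Consider the rescaled spaces $\{z\mapsto P(Mz):P\in\mathcal V_c\}$. By compactness of the Grassmannian, they converge to spaces $\mathcal V_c^\infty$, for all $c$ at once, along a subsequence of the factorials $M$.

The pairs $(P,w)$ of unit vectors in $\mathcal V_c^\infty\times\mathbb R^r$ such that $P$ vanishes on $w^\perp$ form a semialgebraic set. A nonzero polynomial vanishes on only finitely many hyperplanes, so this set has dimension at most $LF<r-1$. Projections do not increase semialgebraic dimension [5]. Hence its projection to the $w$-sphere is nowhere dense.

We can therefore choose a rational $w$, with entries of both signs, such that no nonzero element of any $\mathcal V_c^\infty$ vanishes on $w^\perp$. Scale $w$ so that its largest entry is $1$, and let $e$ be a standard basis vector with $w\cdot e=1$.

*Step 2: placing the sites.* Fix integers

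$$J\ge\max(L+2,\lambda+1),\qquad T>\max(CL^2F,\ r+2,\ \lambda+1).$$

Choose positive rational points $z_1,\dots,z_T\in w^\perp$ such that no nonzero element of any $\mathcal V_c^\infty$ vanishes at $LF+1$ of them. This is possible because restriction to $w^\perp$ is injective on $\mathcal V_c^\infty$. The evaluation determinant at any $\dim\mathcal V_c^\infty$ points is thus a nonzero polynomial in those points, and we need only avoid finitely many such zero sets.

Take $M$ large in the subsequence, so that all $Mz_j$ are integer vectors with entries at least $2$. We claim that for large $M$, a nonzero $P\in\mathcal V_c$ has zeros on at most $LF$ of the segments $Mz_j+[0,J]e$. Otherwise, pass to a further subsequence with $c$ and $LF+1$ of the indices $j$ fixed, and normalize the polynomials $P(M\,\cdot)$. A limit is a nonzero element of $\mathcal V_c^\infty$ that vanishes at $LF+1$ of the $z_j$, which is impossible.

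Site $j$ consists of the indices $Mz_j+ke$, $0\le k\le J$, with multiplicities $\binom Jk$. Those with $k\equiv J\pmod2$ form $\nu_j^1$, and the others form $\nu_j^0$. A $J$-th finite difference annihilates polynomials of degree at most $L+1$, so a site with a single pattern is quiet. In every context, at most $CLF$ sites are therefore not quiet, and Proposition 3 applies.

*Step 3: fine-tuning.* Children of kind $i$ have degree $i+1$. Leaves have degree $1$, and roots and centers have degree at least $r+2$. Define $g(d)=w_{d-1}$ for $2\le d\le r+1$, and $g(d)=0$ for all other degrees. We first make $g(\deg v)$ a linear function of the output of block 1. We use a two-layer interpolation in the spirit of [15].

Split $2,\dots,r+1$ into $m_0$ runs of $F_0$ consecutive integers. On a run starting at $d_0$, a triangular system gives coefficients $\kappa_i$ with

$$g(d)=\sum_{i=1}^{F_0}\kappa_i\,\mathrm{ReLU}(d-d_0-i+2).$$

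The input to block 1 is $\deg v+\lambda$ times the common feature. Its inner layer can therefore compute $\mathrm{ReLU}(d-b)$ for $b=1$, for $b=r+2$, and for both ends $b$ of each run. This takes at most $2m_0+2\le m$ neurons. A linear combination of them can be any prescribed affine function on each run, while vanishing for $d\le1$ and $d\ge r+2$.

Write $\kappa_i=\kappa_i^+-\kappa_i^-$ with $\kappa_i^\pm\ge0$. On each run, give the outer neuron $(i,\pm)$ the preactivation $\kappa_i^\pm(d-d_0-i+2)$. The signed sum of these $2F_0\le F$ outputs is $g(d)$.

Block 2 aggregates this signed sum. At the root of $B(Mz_j+ke)$, it obtains $w\cdot(Mz_j+ke)=k$. At every node that is not a branch root, it obtains at most $\lambda\le J-1$. Applying $x\mapsto\mathrm{ReLU}(x-J+1)$ therefore marks exactly the roots with $k=J$. There is one such root for each $j$ with $\omega_j=1$, and Proposition 4 applies. ∎

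**Extension to common implementations.** Batch normalization with frozen statistics is affine and can be absorbed into the weights. If the last block omits its outer activation, the proof of Theorem 2 is unchanged. Theorem 1 then holds for $L\ge2$ and $\mathbf V_L\theta\ne0$, by stopping the proof of Proposition 2 one layer earlier. Edge features are outside our model.
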